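# STRONG CONVERGENCE OF TSENG-TYPE PRIMAL-DUAL METHODS: A DICHOTOMY AND DIMENSION-FREE RATES OF METASTABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a monotone operator *quasimetric* if $\langle x-x',u-u'\rangle$ satisfies the triangle inequality on its graph up to a constant factor. We show that Tseng's algorithm and the primal-dual method of Combettes and Pesquet, with the usual variable step sizes and summable errors, converge strongly on every solvable problem made of quasimetric operators. We give an explicit rate of metastability which does not depend on the dimension. Conversely, a family of maximally monotone operators guarantees strong convergence for all skew couplings of countably many affinely transformed copies of its members only if these members are quasimetric with a common constant. For indicator functions, support functions and finite dimensional piecewise linear-quadratic convex functions, the same criterion is exact for a single untransformed function combined with linear equations. In particular, the primal-dual method can fail to converge strongly on a system of linear equations with one additional linear inequality.

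**Keywords:** Tseng's algorithm, primal-dual splitting, strong convergence, rates of metastability, odd operators, doubling measures

**MSC2010 Classification:** 47J25, 47H05, 49M27, 90C25, 03F10.

## 1. Introduction

This paper is concerned with the strong convergence of Tseng's forward-backward-forward algorithm [25, 6] and of the primal-dual method which Combettes and Pesquet [9] derived from it. The latter solves monotone inclusions that are assembled from simpler operators by sums, linear compositions and parallel sums.

In general, both methods converge only weakly. Kohlenbach and Pischke [18] analyzed their strong convergence quantitatively in two situations. Under uniform monotonicity they obtained rates of convergence or of metastability. Under a compactness assumption they obtained a rate of metastability, that is, a function $\Delta$ with

$$\forall\varepsilon>0\ \forall g\in\mathbb N^{\mathbb N}\ \exists n\le\Delta(\varepsilon,g)\ \forall i,j\in[n;n+g(n)]\ \big(\|x_i-x_j\|<\varepsilon\big),$$

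where $[n;m]:=[n,m]\cap\mathbb N$. That rate deteriorates with the dimension, and so with every refinement of a discretization. We ask for which building blocks neither assumption is needed, however the blocks are coupled.

The answer is given by one inequality. For points $\alpha=(x,u)$ and $\alpha'=(x',u')$ in the graph of a monotone operator, let $\rho(\alpha,\alpha'):=\langle x-x',u-u'\rangle$. We call the operator $\Lambda$-quasimetric if any three points of its graph satisfy

$$(\mathrm T)\qquad \rho(\alpha,\alpha')\le\Lambda\big(\rho(\alpha,\alpha_0)+\rho(\alpha_0,\alpha')\big).$$

Examples are affine relations, monotone polynomial maps and the nonlinearities of $p$-Laplacians. All the operations used in [9] preserve (T), with the same constant. We prove the following.

1. *Sufficiency.* On solvable problems made of $\Lambda$-quasimetric operators, both methods converge strongly in every Hilbert space. They have a rate of metastability which depends only on $\Lambda$, on the step size bounds, and on a bound for the initial distance to a solution plus the sum of the errors (cf. Theorems 3.5 and 4.1). It suffices to have (T) at one solution, so odd operators are included.

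2. *Necessity.* Given any family of maximally monotone operators, form direct sums of copies of its members and couple them by a bounded skew operator. Copies may be translated, multiplied by positive numbers, subjected to linear changes of variables and perturbed by skew operators. Strong convergence holds for all such problems if and only if the family satisfies (T) with a common constant. This is also equivalent to the existence of a common rate of metastability for the finite sums (cf. Theorem 3.9). For separable convex programs built from $\phi:\mathbb R\to\mathbb R$, the criterion says that $\phi''$ is a doubling measure (cf. Theorem 4.2).

3. *A single nonlinear term.* If a convex function or its conjugate has a kink (Definition 4.3), then one occurrence of that function, together with linear equations, can already destroy strong convergence (cf. Theorem 4.4). For indicator functions, support functions and finite dimensional piecewise linear-quadratic functions, (T) is therefore the exact criterion even without forming copies (cf. Corollary 4.6).

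The necessity statements quantify over the linear data. They do not say that (T) is necessary for an individual problem, which is false already in finite dimensions. Nor do we characterize all the functions for which a single occurrence is harmless.

The first result has classical ancestors. Strong convergence is known for gradient flows of even convex functions (Bruck [7]) and for iterates of odd averaged maps (Baillon, Bruck and Reich [2]). Rates of metastability in the odd setting are due to Kohlenbach [16] and, for ergodic means, to Safarik [23]. At $\alpha_0=(0,0)$, the inequality (T) is not new either. Written for the reflected resolvent $N$, it is the condition

$$\|Nx+Ny\|^2\le\|x+y\|^2+c\,\big(\|x\|^2-\|Nx\|^2+\|y\|^2-\|Ny\|^2\big)$$

from the nonlinear ergodic theorem of Brézis and Browder [5]. We take from this literature the idea of comparing an orbit with its own time shifts (see also [11]). Tseng's step is in general not a nonexpansive map, however, and it changes with $n$. We therefore compare shifts of a continuous-time interpolation, using the relative error inequality of Solodov and Svaiter [24]. This differs from the quantitative theory of Fejér monotone sequences [17] and its recent extensions [12, 20], which draws on compactness or regularity. For gradients of convex functions, inequalities like (T) are also familiar from the engulfing property in the theory of the Monge–Ampère equation [1].

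On the negative side, particular examples of weak but not strong convergence were constructed by Genel and Lindenstrauss [13], Güler [14] and Hundal [15], and were transferred to further algorithms in [4, 8]. As in those works, our orbits pass slowly from one basis vector to the next, and as in [14] we compare the algorithm with a continuous curve. To our knowledge, it has not been shown before that *every* failure of the Brézis–Browder inequality generates such an example, or that one linear inequality is enough.

Section 2 collects the properties of quasimetric operators. Section 3 proves sufficiency and necessity for Tseng's algorithm, and Section 4 treats the primal-dual method.

## 2. Preliminaries

All Hilbert spaces are real, and operators are identified with their graphs. We refer to [3] for standard facts on monotone operators and convex functions. We write $J_A=(\mathrm{Id}+A)^{-1}$ for the resolvent, $A\Box B=(A^{-1}+B^{-1})^{-1}$ for the parallel sum, and $N_K$ for the normal cone operator of a set $K$. A *skew* operator is a bounded linear $S$ with $S^*=-S$. Convex functions are always proper and lower semicontinuous.

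The direct sum $\bigoplus_jA_j$ of finitely or countably many operators acts blockwise on the Hilbert direct sum of their spaces. It is maximally monotone if all $A_j$ are maximally monotone and contain $(0,0)$, since then $\|J_{A_j}x_j\|\le\|x_j\|$.

If $\phi$ is convex with $\phi(0)=0$ and $0\in\partial\phi(0)$, then $\phi\ge0$ and $\phi^*\ge0$. The subgradient inequalities for $\phi$ and $\phi^*$ then give, for all $(y,v)\in\partial\phi$ and all $\xi,\eta$,

$$\langle v,y-\xi\rangle\ge-\phi(\xi)\quad\text{and}\quad\langle v-\eta,y\rangle\ge-\phi^*(\eta).\tag{2.1}$$

**Definition 2.1.** Let $A$ be monotone and $\Lambda\ge1$. We call $A$ *$\Lambda$-quasimetric at* $\alpha_0\in A$ if (T) holds for all $\alpha,\alpha'\in A$. We call it *$\Lambda$-quasimetric* if this is so at every $\alpha_0\in A$, and *quasimetric* if it is $\Lambda$-quasimetric for some $\Lambda$.

Note that $\rho$ may vanish on pairs of distinct points. No strict monotonicity is involved.

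**Lemma 2.2.** *The class of $\Lambda$-quasimetric operators is closed under inverses, positive multiples, translations of the graph, addition of skew operators, sums, parallel sums, direct sums, and compositions $L^*AL$ with bounded linear $L$.*

*Proof.* Inverses, translations and skew terms leave $\rho$ unchanged, and positive multiples rescale it. For a sum or a direct sum, decompose each of the three points in (T). Then $\rho$ is the sum of the corresponding quantities for the summands. Finally, $\rho((x,L^*u),(x',L^*u'))=\rho((Lx,u),(Lx',u'))$. □

For operators with full domain, the property can be tested along lines.

**Lemma 2.3.** *A monotone operator $A$ with full domain is quasimetric if and only if there is a $K\ge0$ such that*

$$\langle u-u^-,h\rangle\le K\langle u^+-u,h\rangle\quad\text{whenever }u\in Ax\text{ and }u^\pm\in A(x\pm h).\tag{2.2}$$

*In that case one can take $\Lambda=2+2K$.*

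*Proof.* Assume (2.2) and translate so that $\alpha_0=(0,0)$. Given $\alpha^+=(h,u^+)$ and $\tilde\alpha^+=(\tilde h,\tilde u^+)$ in $A$, choose $\alpha^-=(-h,u^-)$ and $\tilde\alpha^-=(-\tilde h,\tilde u^-)$ in $A$. In the sum over all four choices of signs the mixed terms cancel, so

$$\sum_{\pm,\pm}\rho(\alpha^\pm,\tilde\alpha^\pm)=2\sum_\pm\big(\rho(\alpha^\pm,\alpha_0)+\rho(\tilde\alpha^\pm,\alpha_0)\big)\le(2+2K)\big(\rho(\alpha^+,\alpha_0)+\rho(\tilde\alpha^+,\alpha_0)\big).$$

All terms on the left are nonnegative, which gives (T).

Conversely, assume (T) and put $N:=\lceil2\Lambda\rceil$. Choose $u_i\in A(x-\frac iNh)$ with $u_0=u$ and $u_N=u^-$, and let $\tau_i:=\langle u^+-u_i,h\rangle\ge0$. Apply (T) to $(x+h,u^+)$ and the $(i+1)$-st point, with the $i$-th point as $\alpha_0$. This gives

$$\tau_{i+1}\le\Lambda\Big(\big(1+\tfrac iN\big)\tau_i+\tfrac1N(\tau_{i+1}-\tau_i)\Big)\le2\Lambda\tau_i+\tfrac12\tau_{i+1}.$$

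Hence $\langle u-u^-,h\rangle\le\tau_N\le(4\Lambda)^N\tau_0$. □

**Example 2.4.**

(1) A monotone operator which contains $(0,0)$ and is odd, i.e. $A(-x)=-Ax$, is $2$-quasimetric at $(0,0)$. Indeed, $\rho(\alpha,\alpha')+\rho(\alpha,-\alpha')=2\rho(\alpha,0)+2\rho(\alpha',0)$. By translation, every monotone operator with an affine graph is $2$-quasimetric.

(2) Every monotone polynomial map $F$ of degree at most $D\ge1$ on a Hilbert space is $6^D$-quasimetric. Indeed, $q(s):=\langle F(x+sh)-Fx,h\rangle$ satisfies $|2q-q(1)|\le q(1)$ on $[0,1]$. The extremal property of the Chebyshev polynomial $T_D$ gives $q(1)-2q(-1)\le T_D(3)q(1)$. So Lemma 2.3 applies with $2+2K=1+T_D(3)\le6^D$.

(3) For $1<p<\infty$, the map $\xi\mapsto\|\xi\|^{p-2}\xi$ is quasimetric with a constant depending only on $p$. This is because $\rho$ is comparable to the squared distance between the values of $\|\xi\|^{(p-2)/2}\xi$ (see [10]). Since (T) can be integrated, the same constant works for the induced operator on $L^2$, with an arbitrary nonnegative weight.

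(4) Let $\phi:\mathbb R\to\mathbb R$ be convex. For $A=\partial\phi$, condition (2.2) says that $\phi''(\overline I)\le K\phi''(I')$ for all adjacent open intervals $I,I'$ of equal length. So $\partial\phi$ is quasimetric if and only if the measure $\phi''$ is *doubling*, meaning that $\phi''(2I)\le K'\phi''(I)$ for some $K'$ and all bounded open intervals $I$. The zero measure is allowed. This holds for $|t|^p$ with $1<p<\infty$. It fails for $|t|$, $e^t$, $\log(1+e^t)$ and $\sqrt{1+t^2}$.

## 3. Tseng's splitting algorithm with errors and variable step sizes

Let $A$ be maximally monotone on $\mathcal H$, and let $B:\mathcal H\to\mathcal H$ be monotone and $\beta$-Lipschitz. We study the iteration

$$(*)\qquad\begin{cases}y_n:=x_n-\gamma_n(Bx_n+a_n),\\ z_n:=J_{\gamma_nA}y_n+b_n,\\ x_{n+1}:=x_n-y_n+z_n-\gamma_n(Bz_n+c_n).\end{cases}$$

The errors $(a_n),(b_n),(c_n)$ are always absolutely summable, and a run is *exact* if they vanish. The step sizes are always *admissible*, meaning that

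$$0<\gamma_*\le\gamma_n\le\gamma^*\quad\text{and}\quad\gamma^*\beta\le\sigma<1$$

for some constants $\gamma_*,\gamma^*,\sigma$. For $B=0$, an exact run is the proximal point algorithm.

**Theorem 3.1** ([6])**.** *If $A+B$ has a zero, then $(x_n)$ and $(z_n)$ converge weakly to a zero of $A+B$.*

Throughout this section, we fix a zero $\bar x$ of $A+B$ and an integer $\chi\ge\gamma^*/\gamma_*$. We put $d_n:=3\gamma^*\|a_n\|+2\|b_n\|+\gamma^*\|c_n\|$ and fix a positive

$$R\ge\|x_0-\bar x\|+\sum_{n=0}^\infty d_n.$$

We use the auxiliary sequences

$$p_n:=J_{\gamma_nA}(x_n-\gamma_nBx_n),\qquad u_n:=\gamma_n^{-1}(x_n-p_n)+Bp_n-Bx_n,$$

$$\delta_n:=\|x_n-p_n\|,\qquad\rho_n:=\langle u_n,p_n-\bar x\rangle,\qquad V_n:=\|x_n-\bar x\|^2+4R\sum_{i\ge n}d_i.$$

Finally, let $t_n:=\sum_{i<n}\gamma_i$ and define

$$x(t):=x_n-(t-t_n)u_n\qquad\text{for }t_n\le t<t_{n+1}.$$

On this interval we also write $p(t),u(t),\delta(t),\rho(t)$ for $p_n,u_n,\delta_n,\rho_n$.

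### 3.1. Basic lemmas.

The first lemma collects standard estimates (cf. [6, 24]).

**Lemma 3.2.** *For all $n$ and $t$:*

1. *$u_n\in(A+B)p_n$, $\ \|x_n-\gamma_nu_n-p_n\|\le\sigma\delta_n$ and $\gamma_n\|u_n\|\le2\delta_n$.*
2. *$\|z_n-p_n\|\le d_n$, and the jump of $x(\cdot)$ at $t_{n+1}$ has norm at most $d_n$.*
3. *$\|x(t)-\bar x\|\le R$ and $\|x(t)-p(t)\|\le\delta(t)$.*
4. *$\rho_n\ge0$, $\ V_0\le4R^2$ and $2\gamma_n\rho_n+(1-\sigma^2)\delta_n^2+2Rd_n\le V_n-V_{n+1}$.*

*Proof.* Put $x_n':=x_n-\gamma_nu_n=p_n+\gamma_n(Bx_n-Bp_n)$. Item (1) follows from this and the definition of the resolvent.

As resolvents are nonexpansive, $\|z_n-p_n\|\le\gamma_n\|a_n\|+\|b_n\|$. Moreover, $\|x_{n+1}-x_n'\|\le\gamma_n\|a_n\|+2\|z_n-p_n\|+\gamma_n\|c_n\|$. This gives (2).

Monotonicity yields $\rho_n\ge0$, and expanding the squares yields

$$\|x_n'-\bar x\|^2-\|x_n-\bar x\|^2=\|x_n'-p_n\|^2-\delta_n^2-2\gamma_n\rho_n\le-(1-\sigma^2)\delta_n^2-2\gamma_n\rho_n.$$

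By induction, $x_n$ and $x_n'$ lie within distance $R$ of $\bar x$. Since $x(t)$ is a convex combination of them, (3) follows. Finally, $\|x_{n+1}-\bar x\|^2\le\|x_n'-\bar x\|^2+2Rd_n$, which gives the last inequality in (4). The bound on $V_0$ is immediate from the choice of $R$. □

The next lemma bounds the movement of the iterates by the decrease of $V_n$ over a quadratically longer window.

**Lemma 3.3.** *Let $A+B$ be $\Lambda$-quasimetric at $(\bar x,0)$ and put*

$$\Gamma:=\max\Big\{2\Lambda,\ \frac{24\chi}{1-\sigma^2}\Big\}.$$

*Let $n,\ell\in\mathbb N$ and $n':=n+\ell+\chi^2\ell^2+1$. Then, for all $i,j\in[n;n+\ell]$,*

$$\|x_i-x_j\|^2,\ \|x_i-z_i\|^2\ \le\ \Gamma\,(V_n-V_{n'}).$$

*Proof.* Let $X,Y,Z$ be the sums of $\gamma_q\rho_q$, $\delta_q^2$ and $d_q$, respectively, over $n\le q<n'$. Then $Z\le R$, and by Lemma 3.2,

$$2X+(1-\sigma^2)Y+2RZ\le V_n-V_{n'}.\tag{3.1}$$

The bound on $\|x_i-z_i\|^2$ follows from $(\delta_i+d_i)^2\le2Y+2RZ$.

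Now let $i<j$ and put $h:=t_j-t_i$ and $k:=\chi\ell$. Then $h\le k\gamma_*$, and so $t_i+kh\le t_{i+k^2}<t_{n'}$. Consider

$$H(t):=\|x(t+h)-x(t)\|^2,$$

for which $H(t_i)=\|x_j-x_i\|^2$.

We first find a time at which $H$ is small. By Lemma 3.2, $\int_{t_n}^{t_{n'}}\|u(t)\|^2dt\le4Y/\gamma_*$. Hence one of the $k$ consecutive intervals of length $h$ starting at $t_i$, say $[s,s+h]$, satisfies $\int_s^{s+h}\|u\|^2\le4Y/(k\gamma_*)$. By the Cauchy–Schwarz inequality, $\int_s^{s+h}\|u\|\le2\sqrt Y$. Taking the jumps into account, we get

$$H(s)\le(2\sqrt Y+Z)^2\le8Y+2RZ.\tag{3.2}$$

Next we show that $H$ cannot have decreased much on $[t_i,s]$. Put $w(t):=x(t)-p(t)$. Outside finitely many points,

$$-\tfrac12H'(t)=\langle u(t+h)-u(t),\,p(t+h)-p(t)\rangle+\langle u(t+h)-u(t),\,w(t+h)-w(t)\rangle.$$

By (T), the first term is at most $\Lambda(\rho(t)+\rho(t+h))$. By Lemma 3.2, the second is at most

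$$\frac2{\gamma_*}\big(\delta(t)+\delta(t+h)\big)^2\le\frac4{\gamma_*}\big(\delta(t)^2+\delta(t+h)^2\big).$$

A jump of $x(\cdot)$ of norm at most $d_q$ changes $H$ by at most $4Rd_q$, and each jump is met at most twice. Integration over $[t_i,s]$ therefore gives

$$H(t_i)-H(s)\le4\Lambda X+16\chi Y+8RZ.$$

Together with (3.2), this yields $H(t_i)\le4\Lambda X+24\chi Y+10RZ$. Now apply (3.1). □

For the negative results, we need that the iterates follow any slow approximate solution of the evolution equation $-\dot x\in(A+B)x$. No quasimetric assumption is made here.

**Lemma 3.4.** *Consider an exact run. Let $\hat x:[0,\infty)\to\mathcal H$ be right-continuous and piecewise $C^1$, with finitely many pieces on bounded intervals and with $\|\hat x(t)-\bar x\|\le R$. Let $\hat u$ and $\psi\ge0$ be piecewise continuous and satisfy*

$$\langle u(t)-\hat u(t),\,p(t)-\hat x(t)\rangle\ge-\psi(t)\qquad\text{for }0\le t<t_n.$$

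*Let $E$ be $\int_0^{t_n}\|\hat x'+\hat u\|$ plus the sum of the norms of the jumps of $\hat x$ in $(0,t_n]$. Then*

$$\|x_n-\hat x(t_n)\|^2\le\|x_0-\hat x(0)\|^2+4RE+2\int_0^{t_n}\psi+\frac{\gamma^*}{1-\sigma^2}\int_0^{t_n}\|\hat u\|^2.$$

*Proof.* The curve $x(\cdot)$ is now continuous. On $(t_q,t_{q+1})$ we have $(x-\hat x)'=-(u_q-\hat u)-(\hat x'+\hat u)$. Writing $x-\hat x=(p_q-\hat x)+(x-p_q)$, we obtain

$$\frac d{dt}\|x-\hat x\|^2\le2\psi+\frac d{dt}\|x-p_q\|^2+2\delta_q\|\hat u\|+4R\|\hat x'+\hat u\|.$$

By Lemma 3.2(1), the two middle terms integrate over this interval to at most

$$-(1-\sigma^2)\delta_q^2+2\delta_q\int\|\hat u\|\le\frac{1}{1-\sigma^2}\Big(\int\|\hat u\|\Big)^2\le\frac{\gamma^*}{1-\sigma^2}\int\|\hat u\|^2.$$

A jump of $\hat x$ changes $\|x-\hat x\|^2$ by at most $4R$ times its norm. Summing over $q<n$ gives the claim. □

### 3.2. Rates of metastability for quasimetric operators.

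**Theorem 3.5.** *Let $\bar x$ be a zero of $A+B$, and let $A+B$ be $\Lambda$-quasimetric at $(\bar x,0)$. Then $(x_n)$ and $(z_n)$ converge strongly to a zero of $A+B$. Moreover, for all $\varepsilon>0$ and $g:\mathbb N\to\mathbb N$,*

$$\exists n\le\Delta(\varepsilon,g)\ \forall i,j\in[n;n+g(n)]\ \big(\|x_i-x_j\|,\|x_i-z_i\|<\varepsilon\big),$$

*where $\Gamma$ is as in Lemma 3.3 and*

$$\Delta(\varepsilon,g):=\tilde g^{(\lceil4\Gamma R^2/\varepsilon^2\rceil)}(0),\qquad\tilde g(n):=n+g(n)+\chi^2g(n)^2+1.$$

*Proof.* By Lemma 3.3, $\|x_i-x_j\|^2\le\Gamma(V_n-\inf_qV_q)$ for all $i,j\ge n$. So $(x_n)$ is a Cauchy sequence. By Lemma 3.2, $(p_n)$ and $(z_n)$ have the same limit, and $u_n\to0$. Since the graph of $A+B$ is closed, this limit is a zero.

Let $P:=\lceil4\Gamma R^2/\varepsilon^2\rceil$ and $n_q:=\tilde g^{(q)}(0)$. The $P+1$ nonnegative numbers $V_{n_q}-V_{n_{q+1}}$, $0\le q\le P$, have sum at most $4R^2$. Hence one of them is less than $\varepsilon^2/\Gamma$. For that $q$, apply Lemma 3.3 with $n=n_q\le n_P$ and $\ell=g(n_q)$. □

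Unlike the rate in [18, Theorem 3.13], $\Delta$ involves neither a modulus of total boundedness nor a Cauchy modulus for the errors.

**Remark 3.6.** In the hierarchy of [19], metastability cannot be improved here to a computable bound on the number of $\varepsilon$-fluctuations, let alone to a computable rate of convergence. This is so even for computable linear data.

Regard $\ell^2(\mathbb C)$ as a real space, and let $A=0$, $\gamma_n=1/2$ and $x_0=(2^{-j})_j$. Let $B$ multiply the $j$-th coordinate by $\mathrm i\theta_j$. Here $\theta_j=1/T_j$ if the $j$-th Turing machine halts after exactly $T_j\ge1$ steps, and $\theta_j=0$ otherwise. Each exact step multiplies the $j$-th coordinate by $1-\theta_j^2/4-\mathrm i\theta_j/2$.

Suppose that the machine halts. During the first $T_j^2$ steps, this coordinate has modulus at least $2^{-j}\sqrt{3/4}$, and any $T_j$ consecutive steps turn it by an angle in $[0.46,0.67]$. So there are at least $T_j$ successive fluctuations of size $2^{-j}/3$. A computable bound on their number would decide the halting problem.

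### 3.3. Necessity of the quasimetric inequality.

**Definition 3.7.** A *copy* of a maximally monotone operator $A_0$ on $\mathcal E$ is an operator on $\mathcal E$ of the form

$$x\mapsto w\,T^*\big(A_0(Tx+\xi)-\eta\big)+Kx,$$

where $w>0$, $T$ is bounded, linear and invertible, $(\xi,\eta)\in A_0$, and $K$ is skew. The copy is *plain* if $K=0$.

Let $\mathcal A$ be a family of maximally monotone operators, possibly on different spaces. A *problem built from* $\mathcal A$ is a pair $(A,S)$, where $A$ is a finite or countable direct sum of copies of members of $\mathcal A$, and $S$ is a skew operator on the same space as $A$.

Copies are maximally monotone and contain $(0,0)$. So $0$ is a zero of $A+S$ for each such problem.

The normal cone operator of a half-line violates (T) for every $\Lambda$. The following lemma shows that every failure of (T) can be brought approximately into this form.

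**Lemma 3.8.** *Suppose that there is no $\Lambda$ for which all members of $\mathcal A$ are $\Lambda$-quasimetric. Then for all $\omega,\epsilon\in(0,1]$ there are a copy $A'$ of a member of $\mathcal A$ and a unit vector $f$ such that*

$$\langle u,x-sf\rangle,\ \langle u+s\omega f,x\rangle\ \ge\ -\epsilon\,(1+\|x\|+\|u\|)\tag{3.3}$$

*for all $(x,u)\in A'$ and $s\in[0,1]$. If all members of $\mathcal A$ are subdifferentials, the copy can be chosen plain.*

*Proof.* Both expressions in (3.3) are affine in $s$, and they are nonnegative at $s=0$ for any copy. So it suffices to treat $s=1$.

Put $\theta:=\epsilon/3$. Choose three points in a member of $\mathcal A$ which violate (T) for $\Lambda=1+1/\theta$, and translate so that $\alpha_0=(0,0)$. Call the other two points $(\xi_1,\eta_1)$ and $(\xi_2,\eta_2)$, and let $g_i:=\langle\xi_i,\eta_i\rangle\ge0$. The violation reads $-\langle\xi_1,\eta_2\rangle-\langle\xi_2,\eta_1\rangle>(g_1+g_2)/\theta$. After multiplying the operator by a positive number, we have

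$$\langle\xi_1,\eta_2\rangle+\langle\xi_2,\eta_1\rangle=-1\quad\text{and}\quad g_1+g_2<\theta.\tag{3.4}$$

Label the points so that $\|\xi_1\|\ge\|\xi_2\|$. Then $\xi_1\ne0$. The polynomial

$$\langle\xi_1+t\xi_2,\ \eta_1+t\eta_2\rangle=g_1-t+t^2g_2$$

has a root $t\in[0,2\theta]$. Since $t<1$, the vector $\xi_1+t\xi_2$ is nonzero, and it is orthogonal to $\eta_1+t\eta_2$. So some skew operator of rank at most two maps it to $-(\eta_1+t\eta_2)$. We add this skew operator and call the result $A_1$. This preserves $g_1$, $g_2$ and (3.4), and the new values $\eta_i$ satisfy $\eta_1=-t\eta_2$. Consequently

$$\kappa:=-\langle\xi_1,\eta_2\rangle=1-tg_2\ge\tfrac12.$$

Put $f:=-\eta_2/\|\eta_2\|$. For $N\ge1$, define

$$T(sf+x'):=s\xi_1+Nx'\qquad(s\in\mathbb R,\ x'\perp f).$$

This map is invertible, with $Tf=\xi_1$ and $T^*\eta_2=-\kappa f$. The vector $\xi':=\xi_2+(g_2/\kappa)\xi_1$ is orthogonal to $f$, so

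$$\zeta:=T^{-1}\xi_2=-(g_2/\kappa)f+\xi'/N.$$

Choose $N$ so large that $\|\zeta\|\le3\theta$. The copy $A':=(\omega/\kappa)T^*A_1T$ contains $(f,t\omega f)$ and $(\zeta,-\omega f)$. For $(x,u)\in A'$, monotonicity gives

$$\langle u,x-f\rangle\ge t\omega\langle f,x-f\rangle\ge-2\theta(1+\|x\|),$$

$$\langle u+\omega f,x\rangle\ge\langle u+\omega f,\zeta\rangle\ge-3\theta(1+\|u\|).$$

This proves (3.3).

In the case of subdifferentials, the operator in (3.4) is $\partial\phi$ for a convex $\phi$ with $\phi(0)=0$ and $0\in\partial\phi(0)$. Now label the points so that $\kappa:=-\langle\xi_1,\eta_2\rangle\ge1/2$. Since $\phi(\xi_i)+\phi^*(\eta_i)=g_i$, we have $\phi(\xi_1),\phi^*(\eta_2)\le\theta$. Define $f$ and $T$ as before, with $N=1$, and let $A':=(\omega/\kappa)T^*\partial\phi\,T$. By (2.1), both expressions in (3.3) are at least $-2\theta$ at $s=1$. □

We can now prove the dichotomy.

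**Theorem 3.9.** *For any family $\mathcal A$ of maximally monotone operators, the following are equivalent.*

1. *There is a $\Lambda$ such that all members of $\mathcal A$ are $\Lambda$-quasimetric.*
2. *For every problem $(A,S)$ built from $\mathcal A$, every run of $(*)$ with $B=S$ converges strongly.*
3. *For every such problem, the proximal point iteration $x_{n+1}=J_{A+S}x_n$ converges strongly from every starting point.*
4. *There is a common rate of metastability for all exact runs of $(*)$ with $B=S$, $\gamma_n=1/2$ and $\|x_0\|\le1$, on all problems built from finitely many copies of members of $\mathcal A$ with $\|S\|\le1$.*

*If (1) fails, there is a single problem built from $\mathcal A$, with $S$ compact, that has the following property. For all admissible $\gamma_*,\gamma^*,\sigma$, there is a starting point from which no exact run has a strongly convergent subsequence.*

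*Proof.* If (1) holds, then $A+S$ is $\Lambda$-quasimetric by Lemma 2.2, and (2)–(4) follow from Theorem 3.5.

Assume that (1) fails. For $j\ge1$, put $\omega_j:=2^{-j^2}$ and $q_j:=\omega_{j+1}/\omega_j=2^{-2j-1}$. Let $A_j$ and $f_j$ be given by Lemma 3.8 for $\omega=\omega_j$ and $\epsilon=\omega_{j+2}$. Define

$$A:=\bigoplus_{j\ge1}A_j,\qquad Sx:=\sum_{j\ge1}\omega_j\big(\langle x,f_{j+1}\rangle f_j-\langle x,f_j\rangle f_{j+1}\big).$$

Then $S$ is skew and compact, and $\|S\|\le1$.

Consider an exact run of $(*)$ starting at $f_J$, where $J\ge2$, either for the pair $(A,S)$ or for the pair $(A+S,0)$. We take $\bar x=0$ and $R=1$. In both cases $w_n:=u_n-Sp_n\in Ap_n$. By Lemma 3.2,

$$1+\|p_n\|+\|w_n\|\le\Theta$$

for a constant $\Theta$ that depends only on $\gamma_*$ and $\sigma$.

Divide $[0,\infty)$ into consecutive phases $j=J,J+1,\dots$ of lengths $\pi/(2\omega_j)$. In phase $j$, let the angle $\vartheta$ increase from $0$ to $\pi/2$ at speed $\omega_j$, and put

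$$\hat x:=\cos\vartheta\,f_j+\sin\vartheta\,f_{j+1},\qquad\hat w:=-\omega_{j-1}\cos\vartheta\,f_{j-1},\qquad\hat u:=\hat w+S\hat x.$$

The curve $\hat x$ is continuous. From $Sf_j=\omega_{j-1}f_{j-1}-\omega_jf_{j+1}$ we get

$$\hat x'+\hat u=-\omega_{j+1}\sin\vartheta\,f_{j+2}\quad\text{and}\quad\|\hat u\|^2\le2\omega_j^2.$$

Since $S$ is skew,

$$\langle u_n-\hat u,p_n-\hat x\rangle=\langle w_n-\hat w,p_n-\hat x\rangle.$$

We estimate the right-hand side blockwise. For the blocks $j-1$, $j$ and $j+1$ we use (3.3). Every other block contributes a nonnegative term, because $(0,0)\in A_i$. So the hypothesis of Lemma 3.4 holds with $\psi=3\Theta\omega_{j+1}$ in phase $j$.

The integrals over phase $j$ satisfy

$$\int\|\hat x'+\hat u\|=q_j,\qquad\int\psi=\tfrac{3\pi}2\Theta q_j,\qquad\int\|\hat u\|^2\le\pi\omega_j.$$

All three are summable in $j$. Hence, if $J$ is large enough in terms of $\gamma_*,\gamma^*,\sigma$, Lemma 3.4 gives

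$$\|x_n-\hat x(t_n)\|\le\tfrac14\qquad\text{for all }n.\tag{3.5}$$

If the phases containing $t_n$ and $t_m$ differ by at least two, then $\hat x(t_n)$ and $\hat x(t_m)$ are orthogonal unit vectors, and so $\|x_n-x_m\|>1/2$. Thus no subsequence converges strongly. This refutes (2) and (3) and proves the last assertion.

To refute (4), take $\gamma_n=1/2$ and fix $J$ as above. Let $g(n)$ be least such that $t_{n+g(n)}$ lies at least two phases after $t_n$. For $N\ge J+2$, keep only the first $N$ blocks of $A$ and the first $N-1$ terms of $S$. The computations for the phases $j\le N-2$ do not change, so (3.5) holds during these phases. Given any $n_0$, a sufficiently large $N$ therefore yields $\|x_n-x_{n+g(n)}\|>1/2$ for all $n\le n_0$. So no value of $\Delta(1/2,g)$ works for all $N$. □

## 4. Applications to the primal-dual method of Combettes and Pesquet

Let $A$ be maximally monotone on $\mathcal H$, let $C:\mathcal H\to\mathcal H$ be monotone and $\nu_0$-Lipschitz, and let $z\in\mathcal H$. For $i=1,\dots,m$, let $B_i$ be maximally monotone on $\mathcal G_i$, and let $D_i$ be monotone with $D_i^{-1}:\mathcal G_i\to\mathcal G_i$ being $\nu_i$-Lipschitz. Let $L_i:\mathcal H\to\mathcal G_i$ be bounded and linear, and let $r_i\in\mathcal G_i$. The problem considered in [9] is to solve

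$$z\in Ax+\sum_{i=1}^mL_i^*\big((B_i\Box D_i)(L_ix-r_i)\big)+Cx$$

together with its dual. On $\mathcal H\oplus\mathcal G_1\oplus\dots\oplus\mathcal G_m$, define

$$M(x,v_1,\dots,v_m):=(Ax-z)\times\prod_{i=1}^m(r_i+B_i^{-1}v_i),$$

$$Q(x,v_1,\dots,v_m):=\Big(Cx+\sum_{i=1}^mL_i^*v_i,\ \big(D_i^{-1}v_i-L_ix\big)_{i=1}^m\Big).$$

As shown in [9], $M$ is maximally monotone, and $Q$ is monotone and $\beta$-Lipschitz for $\beta=\max_{0\le i\le m}\nu_i+(\sum_i\|L_i\|^2)^{1/2}$. The zeros of $M+Q$, which we call *Kuhn–Tucker points*, consist of a primal and a dual solution. They exist exactly when the inclusion is solvable.

The *Combettes–Pesquet method* is the iteration $(*)$ for the pair $(M,Q)$. We write $\mathbf x_n=(x_n,v_{1,n},\dots,v_{m,n})$ for its iterates. The constants $R,\chi,\sigma$ now refer to the product space.

### 4.1. Strong convergence and separable convex programs.

**Theorem 4.1.** *Let $(\bar x,\bar v_1,\dots,\bar v_m)$ be a Kuhn–Tucker point. Suppose that $A+C$ is $\Lambda$-quasimetric at $(\bar x,z-\sum_iL_i^*\bar v_i)$, and that each $B_i^{-1}+D_i^{-1}$ is $\Lambda$-quasimetric at $(\bar v_i,L_i\bar x-r_i)$. This holds in particular if $A$, $C$ and all $B_i,D_i$ are $\Lambda$-quasimetric.*

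*Then the Combettes–Pesquet method converges strongly to a Kuhn–Tucker point. With $\Delta$ as in Theorem 3.5, for all $\varepsilon>0$ and $g:\mathbb N\to\mathbb N$,*

$$\exists n\le\Delta(\varepsilon,g)\ \forall i,j\in[n;n+g(n)]\ \Big(\|x_i-x_j\|^2+\sum_{l=1}^m\|v_{l,i}-v_{l,j}\|^2<\varepsilon^2\Big).$$

*Proof.* Up to a constant vector, $M+Q$ is the direct sum of $A+C$ and the operators $B_i^{-1}+D_i^{-1}$, plus a skew operator formed from the $L_i$. As in [18, Lemma 4.4], the skew part does not contribute to $\rho$. Adding the assumed inequalities shows that $M+Q$ is $\Lambda$-quasimetric at the given zero. Now apply Theorem 3.5. □

By Example 2.4, this covers all solvable problems whose operators are affine, polynomial or of $p$-Laplace type, in any mixture. The data $L_i,r_i,z$ need not have any symmetry.

The dichotomy persists within convex minimization. For a convex function $\phi$ on a Hilbert space $\mathcal E$, let $\mathcal F(\phi)$ be the set of functions on $\ell^2(\mathcal E)$ of the form

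$$\Phi(x)=\sum_jw_j\big(\phi(T_jx_j+\xi_j)-\phi(\xi_j)-\langle\eta_j,T_jx_j\rangle\big),$$

with $w_j>0$, bounded invertible $T_j$, and $\eta_j\in\partial\phi(\xi_j)$. The subdifferential $\partial\Phi$ is the direct sum of the corresponding plain copies of $\partial\phi$, because it contains this maximally monotone operator.

**Theorem 4.2.** *For a convex function $\phi$ on a Hilbert space, the following are equivalent.*

1. *$\partial\phi$ is quasimetric.*
2. *For all $\Phi,\Psi\in\mathcal F(\phi)$ and all bounded linear $L$, every run of the Combettes–Pesquet method for minimizing $\Phi(x)+\Psi(Lx)$ converges strongly. Here $m=1$, $A=\partial\Phi$, $B_1=\partial\Psi$, $L_1=L$, and $C,D_1^{-1},z,r_1$ vanish.*

*If (1) fails, there is an exact run in which neither the primal nor the dual sequence converges strongly. For $\phi:\mathbb R\to\mathbb R$, both conditions are equivalent to $\phi''$ being a doubling measure.*

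*Proof.* The origin is a Kuhn–Tucker point, so (1) implies (2) by Lemma 2.2 and Theorem 4.1.

If (1) fails, then $\partial\phi^*=(\partial\phi)^{-1}$ is not quasimetric either. In the proof of Theorem 3.9, use plain copies of $\partial\phi$ for odd $j$ and plain copies of $\partial\phi^*$ for even $j$. Let the odd blocks form $\mathcal H$ and the even blocks form $\mathcal G_1$.

The inverse of a plain copy of $\partial\phi^*$ with parameters $w,T$ is a plain copy of $\partial\phi$ with parameters $w,(wT^*)^{-1}$. So the direct sum of all blocks is $\partial\Phi\times(\partial\Psi)^{-1}$ for some $\Phi,\Psi\in\mathcal F(\phi)$. The operator $S$ exchanges odd and even blocks, so $S(x,v)=(L^*v,-Lx)$ for a bounded linear $L$. The run constructed in Theorem 3.9 is therefore a run of the Combettes–Pesquet method.

The comparison curve passes through every $f_j$ with $j\ge J$, and its speed tends to $0$. By (3.5), for every large $j$ some $\mathbf x_n$ lies within $1/2$ of $f_j$. The odd $j$ show that the primal sequence is not Cauchy, and the even $j$ show the same for the dual sequence. The last assertion is Example 2.4(4). □

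### 4.2. Problems with a single nonlinear term.

The preceding counterexamples use infinitely many transformed copies of a nonlinearity. We now fix one convex function $\phi$ on $\mathcal G_1$ and consider the problems

$$(\mathrm E)\qquad\text{minimize }\ \phi(L_1x-r_1)-\langle z,x\rangle\quad\text{subject to }\ L_2x=r_2.$$

These are the instances with $m=2$, $B_1=\partial\phi$, $B_2=N_{\{0\}}$ and vanishing $A,C,D_i^{-1}$.

**Definition 4.3.** A convex function $\phi$ has a *kink* if there are $\bar y,\bar v,\xi,\eta$ such that $\bar v,\bar v+\eta\in\partial\phi(\bar y)$, $\langle\xi,\eta\rangle<0$ and

$$\phi(\bar y+s\xi)=\phi(\bar y)+s\langle\bar v,\xi\rangle+o(s)\qquad\text{as }s\downarrow0.$$

By the max formula for directional derivatives, this is the case whenever $\phi$ is finite and continuous, but not Gâteaux differentiable, at some point.

**Theorem 4.4.** *Suppose that $\phi$ or $\phi^*$ has a kink. Then there is a problem* (E) *with $\mathcal H=\mathcal G_2=\ell^2$, with $L_1$ of rank one and with $L_2$ diagonal and compact, which has a Kuhn–Tucker point and the following property. For all admissible $\gamma_*,\gamma^*,\sigma$, there is a starting point such that, in every exact run from it, $(x_n)$ and $(v_{2,n})$ converge weakly but neither converges strongly.*

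*Proof.* Let $(\bar y,\bar v)\in\partial\phi$ be the point of the graph at which the kink occurs. Put $\phi_0(y):=\phi(\bar y+y)-\phi(\bar y)-\langle\bar v,y\rangle$. In either case, after rescaling, there are $\xi,\eta$ with $\langle\xi,\eta\rangle=-1$ such that both $\phi_0(s\xi)$ and $\phi_0^*(s\eta)$ are $o(s)$ as $s\downarrow0$, and one of them vanishes for small $s>0$.

We can therefore choose $\mu_j,\lambda_j\in(0,1]$ for $j\ge1$ such that

$$\frac{\mu_{j+1}}{\mu_j},\ \frac{\lambda_{j+1}}{\lambda_j}\le4^{-j},\qquad\phi_0(\mu_j\xi)\le4^{-j}\mu_j\lambda_j,\qquad\phi_0^*(\lambda_j\eta)\le4^{-j}\lambda_j\mu_{j+1}.\tag{4.1}$$

Indeed, if $\phi_0^*(s\eta)$ vanishes for small $s$, we choose the $\lambda_j$ first. Otherwise we choose the $\mu_j$ first.

Let $(f_j)$ be the standard basis of $\ell^2$ and $\mu:=\sum_j\mu_jf_j$. Define

$$L_1x:=\langle\mu,x\rangle\xi,\quad L_2f_j:=\mu_j\lambda_jf_j,\quad r_1:=-\bar y,\quad r_2:=0,\quad z:=L_1^*\bar v.$$

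In the coordinates $(x,v,w):=(x,v_1-\bar v,v_2)$, the operator $M+Q$ becomes

$$(x,v,w)\mapsto\big(\langle\xi,v\rangle\mu+L_2w,\ \ \partial\phi_0^*(v)-\langle\mu,x\rangle\xi,\ \ -L_2x\big).$$

It has the origin as a zero.

We use comparison curves of the form

$$\hat{\mathbf x}=(x,\lambda\eta,w),\qquad\hat{\mathbf u}=(L_2w-\lambda\mu,\ 0,\ -L_2x),$$

where $\lambda$ and $s:=\langle\mu,x\rangle$ are nonnegative and $s\lambda=0$. For $(\mathbf p,\mathbf u)\in M+Q$ the skew terms cancel, and

$$\langle\mathbf u-\hat{\mathbf u},\mathbf p-\hat{\mathbf x}\rangle=\langle y-s\xi,\ v-\lambda\eta\rangle$$

for some $(y,v)\in\partial\phi_0$. By (2.1), the hypothesis of Lemma 3.4 thus holds with $\psi=\phi_0(s\xi)+\phi_0^*(\lambda\eta)$.

The curve runs through stages $j=J,J+1,\dots$, each consisting of two parts. In each part, an angle $\vartheta$ increases from $0$ to $\pi/2$ at constant speed. Below, the constants implied by $O(\cdot)$ depend only on $\|\eta\|$.

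In the first part of stage $j$, the speed is $\mu_j\lambda_j$, and

$$x=\cos\vartheta\,f_j,\qquad\lambda=0,\qquad w=\sin\vartheta\,f_j.$$

Here $\hat{\mathbf x}'+\hat{\mathbf u}=0$, $\ \|\hat{\mathbf u}\|=\mu_j\lambda_j$ and $\psi\le\phi_0(\mu_j\xi)$.

In the second part, the speed is $\omega:=\lambda_j\mu_{j+1}$, and

$$x=\sin\vartheta\Big(f_{j+1}-\frac{\mu_{j+1}}{\mu_j}f_j\Big),\qquad\lambda=\lambda_j\cos\vartheta,\qquad w=\cos\vartheta\sum_{i\le j}\frac{\lambda_j}{\lambda_i}f_i.$$

Here $s=0$ and $\psi\le\phi_0^*(\lambda_j\eta)$. Since $L_2w=\lambda\sum_{i\le j}\mu_if_i$, we have

$$\hat{\mathbf u}=\omega\Big(-\cos\vartheta\sum_{i>j}\frac{\mu_i}{\mu_{j+1}}f_i,\ \ 0,\ \ \sin\vartheta\Big(f_j-\frac{\lambda_{j+1}}{\lambda_j}f_{j+1}\Big)\Big).$$

By (4.1), both $\hat{\mathbf x}'/\omega$ and $-\hat{\mathbf u}/\omega$ are equal to

$$(\cos\vartheta\,f_{j+1},\ 0,\ -\sin\vartheta\,f_j)+O(4^{-j}).$$

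Also $\hat{\mathbf x}=(\sin\vartheta\,f_{j+1},\,0,\,\cos\vartheta\,f_j)+O(4^{-j})$, so the jumps at the two ends of this part are $O(4^{-j})$.

Each part lasts $\pi/2$ divided by its speed. By (4.1), stage $j$ therefore contributes $O(4^{-j})$ to each of the quantities $E$, $\int\psi$ and $\int\|\hat{\mathbf u}\|^2$ in Lemma 3.4.

Start the method at $(f_J,0,0)$ in the shifted coordinates. For large $J$, Lemma 3.4 with $R=2$ gives $\|\mathbf x_n-\hat{\mathbf x}(t_n)\|\le1/4$ for all $n$. The first part of stage $j$ leads from $(f_j,0,0)$ to $(0,0,f_j)$, at a speed that tends to $0$. So each of $(x_n)$ and $(v_{2,n})$ comes within $1/2$ of $f_j$ for every large $j$, and neither is a Cauchy sequence. Weak convergence follows from Theorem 3.1. □

**Example 4.5.** Let $\phi$ be the indicator function of $[0,\infty)$. We may take $\bar y=\bar v=0$, $\xi=1$, $\eta=-1$ and $\mu_j=\lambda_j=2^{-j^2}$. So the Combettes–Pesquet method converges only weakly, from suitable starting points, on the system

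$$4^{-j^2}x^{(j)}=0\quad(j\ge1),\qquad\sum_{j\ge1}2^{-j^2}x^{(j)}\ge0$$

for $x=(x^{(j)})_j\in\ell^2$. If the inequality is deleted or replaced by an equation, every run converges strongly by Theorem 4.1.

Recall that a convex function on $\mathbb R^k$ is *piecewise linear-quadratic* if its domain is a finite union of polyhedra, on each of which it agrees with a polynomial of degree at most two.

**Corollary 4.6.** *Let $\phi$ be the indicator function or the support function of a nonempty closed convex set $K$ in a Hilbert space, or a piecewise linear-quadratic convex function on $\mathbb R^k$. The following are equivalent.*

1. *$\partial\phi$ is quasimetric.*
2. *Neither $\phi$ nor $\phi^*$ has a kink.*
3. *On every problem* (E) *with a Kuhn–Tucker point, every run of the Combettes–Pesquet method converges strongly.*

*For indicator and support functions, these conditions hold if and only if $K$ is an affine subspace.*

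*Proof.* Theorem 4.1 gives (1)$\Rightarrow$(3), and Theorem 4.4 gives (3)$\Rightarrow$(2). It remains to show (2)$\Rightarrow$(1).

The indicator and the support function of $K$ are conjugate to each other. If $K$ is affine, both subdifferentials have affine graphs, and (1) holds. Otherwise, take a point $q\notin K$ in the affine hull of $K$. Let $\bar y$ be its projection onto $K$, and put $\eta:=q-\bar y\in N_K(\bar y)$. Since $\eta$ is a nonzero vector in the span of $K-\bar y$, some $\xi\in K-\bar y$ satisfies $\langle\xi,\eta\rangle<0$. So the indicator function has a kink, with $\bar v=0$.

Now let $\phi$ be piecewise linear-quadratic and assume (2). The conjugate $\phi^*$ is also piecewise linear-quadratic, and both functions have closed domains on which they are everywhere subdifferentiable [22, 10.21 and 11.14]. We may assume that $0\in\partial\phi(0)$. Let $U$ and $W$ be the spans of $\operatorname{dom}\phi$ and $\operatorname{dom}\phi^*$, with orthogonal projections $P_U$ and $P_W$.

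Let $y\in\operatorname{dom}\phi$, and let $y+\xi$ lie in the relative interior of $\operatorname{dom}\phi$. The sublinear function $\phi'(y;\cdot)$ has a subgradient $\bar v$ at $\xi$ [21, Theorem 23.4]. It satisfies $\bar v\in\partial\phi(y)$ and $\langle\bar v,\xi\rangle=\phi'(y;\xi)$. As there is no kink, $\langle\cdot,\xi\rangle$ is constant on $\partial\phi(y)$. These vectors $\xi$ span $U$, so $P_U\partial\phi(y)$ is a singleton.

At a relative boundary point of the domain, this set would contain a half-line. Hence $\operatorname{dom}\phi=U$, and $\phi|_U$ is differentiable. Its gradient is continuous and piecewise affine, and therefore Lipschitz. The same holds for $\phi^*|_W$. By the Baillon–Haddad theorem [3], there is a $c>0$ such that

$$\langle y-y',v-v'\rangle\ge c\big(\|P_W(y-y')\|^2+\|P_U(v-v')\|^2\big)$$

for all $(y,v),(y',v')\in\partial\phi$.

Since $U^\perp\subseteq\partial\phi(0)\subseteq W$, the two projections commute. Using $y-y'\in U$ and $v-v'\in W$, we obtain

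$$\langle y-y',v-v'\rangle=\langle P_W(y-y'),P_U(v-v')\rangle\le\tfrac12\big(\|P_W(y-y')\|^2+\|P_U(v-v')\|^2\big).$$

Thus $\rho$ is comparable to the square of a seminorm of the difference of its arguments, which implies (T). □
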